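# THE EXACT PRICE OF STRUCTURE-ADAPTIVE SAMPLING IN MODEL CHECKING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study lack-of-fit testing when only $n$ responses can be collected and their covariates may be chosen sequentially. Han, Ma, Ren and Wang proposed sampling in proportion to the squared departure from the model. Under their local alternatives, this gives a statistic with bounded drift. We show that their density is not optimal, and that the best drift over all designs and all tests diverges. For regular departures from any finite-dimensional linear null model, we determine the exact loss of power caused by having to learn the optimal design. It is a constant $\kappa=\sum_i\sqrt{\pi_i}\,\mathrm{tr}(P_{ii}^{1/2})$, where the $\pi_i$ are the optimal design weights and the projection $P$ describes how the null model couples the support points. A three-stage procedure attains this constant under a fourth-moment condition. Under normal errors no procedure does better, and if $\kappa>0$, every two-stage procedure with a uniform pilot has unbounded loss.

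**Keywords and phrases:** Chebyshev approximation; Lack-of-fit tests; Optimal sampling; Power envelope; Second-order efficiency; Sequential design.

## 1. Introduction

In many large datasets covariates are cheap and responses are expensive. An analyst who wants to check a regression model must then decide where to observe the responses. Let
$$Y=m(\mathbf X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid\mathbf X)=0,$$
and consider testing $\mathbb H_0:m\in\mathcal M$ with a budget of $n$ responses.

Han, Ma, Ren and Wang (hereafter HMRW) addressed this problem with the kernel statistic of Zheng (1996). They considered the local alternatives
$$\mathbb H_{1n}:\ m=g_0+\delta_n l,\qquad g_0\in\mathcal M,\quad \delta_n=(nh^{1/2})^{-1/2},\tag{1.1}$$
where $h$ is a bandwidth and $l$ depends on an index $\boldsymbol\theta^\top\mathbf X$. Their main theorem states that a sampling density proportional to $l^2$ gives their statistic its best power. Their second theorem states that estimating this density from a uniform pilot sample costs nothing asymptotically. The limiting power is below one.

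We keep the alternatives (1.1) and optimize over all sequential designs and all tests. An oracle who knows $l$ can reach the z-score
$$\lambda_n=h^{-1/4}\,\mathrm{dist}(l,\mathcal M)/\sigma\ \longrightarrow\ \infty,$$
where the distance is in the supremum norm. Our main results, Theorems 3 and 4, show that not knowing $l$ costs exactly $\kappa$ standard deviations on average, and they give the limiting power function of an optimal procedure. For example, checking linearity against any strongly convex smooth single-index departure costs $\kappa=1/\sqrt2$, whatever the link, the direction and the dimension.

The oracle design is the T-optimal design of Atkinson and Fedorov (1975). Its connection with uniform approximation is developed by Dette and Titoff (2009). Learning an optimal design without first-order loss goes back to Chernoff (1959) and Kiefer and Sacks (1963); see also Hu and Wiens (2017). Degenne and Serré (2026) give a general first-order theory of sequential testing and list second-order terms as open. Our Theorems 1 and 2 adapt these first-order ideas to (1.1) and serve as benchmarks.

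Second-order results for finitely many hypotheses are due to Keener (1984) and Lalley and Lorden (1986). There the loss comes from balancing evidence against rival hypotheses. Here it comes from locating support points in a continuum, and a related effect in quantum testing is studied in arXiv:2612.47396. We borrow the trade-off between exploration and estimation error from bandits and dynamic pricing (Cope, 2009; Keskin and Zeevi, 2014). A sharp regret constant attained by exploring and then committing appears in arXiv:2612.11287. In model checking, the design must also eliminate the unknown null regression function. This ties the support points together and produces the projection $P$. To our knowledge, the resulting constant and power function are new.

Section 2 presents the test, the bounds and the procedure. Section 3 treats an unknown index and tuning. Section 4 computes examples, and Section 5 states the limits of the results. All proofs are in the Appendix.

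## 2. Methodology

We idealize the pool of covariates as $\mathcal X=[0,1]^p$. Any point may be selected repeatedly, and each selection yields a fresh response. A *procedure* selects at most $n$ points, each depending on earlier data and on independent randomization, and reports a p-value $\widehat\alpha$. Its z-score is $Z=\Phi^{-1}(1-\widehat\alpha)$, and we write $z_\alpha=\Phi^{-1}(1-\alpha)$.

A sequence of procedures is *valid* if, for every $B$ and all sufficiently large $n$,
$$\Pr\nolimits_m(\widehat\alpha\le\alpha)\le\alpha\quad\text{for all }\alpha\in(0,1)\text{ and all }m\in\mathcal M\text{ with }\|m\|_\infty\le B.$$
Write $\delta=\delta_n$ and $\nu=\sqrt n\,\delta$.

**Assumption 1.** *(Errors) Given the past and $\mathbf X_t=x$, the law of $\varepsilon_t$ depends only on $x$. It has mean zero, variance $\sigma^2>0$ and fourth moment at most a fixed constant.*

**Assumption 2.** *(Local scale) $\nu\to\infty$ and $\nu=o(n^{1/4})$.*

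Since $\nu=h^{-1/4}$, Assumption 2 is exactly the pair of conditions $h\to0$ and $nh\to\infty$ of HMRW.

### 2.1 Test construction

Let $\mathcal M$ be a linear space of continuous functions. We clip each response to $[-n^{1/4},n^{1/4}]$ and collect responses in groups. Group $j$ has a location $\tilde x_j$, a size $n_j$ and a weight $w_j$, all fixed before that group is observed. We require
$$|w_j|\le n_j,\qquad \sum_j w_jv(\tilde x_j)=0\quad\text{for all }v\in\mathcal M.\tag{2.1}$$
Let $\bar Y_j$ be the mean of the clipped responses in group $j$. Let $\widehat\sigma^2$ be half the average squared difference over $\lfloor n/4\rfloor$ disjoint within-group pairs from the last stage. With $\epsilon_n=(\nu n^{1/4})^{-1/2}$, define
$$T=\frac{\sum_jw_j\bar Y_j}{\widehat\sigma\sqrt n},\qquad 
\widehat\alpha=\min\Big[1,\ 2\exp\Big\{-\frac{1-\epsilon_n}{2}\min(T_+^2,\sqrt n)\Big\}\Big].\tag{2.2}$$
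If any step of a construction below cannot be carried out, we stop and set $T=0$.

**Proposition 1.** *Under Assumptions 1–2, every procedure of the form (2.1)–(2.2) is valid. If $T/\nu$ converges in probability to a positive constant, then $Z=T+o_p(1)$.*

### 2.2 Optimal sampling strategy

**Remark 1.** The density $f\propto l^2$ is not optimal even for the statistic of HMRW. By their Proposition A.1, the limiting power increases with $\int l^2f$. The density $f\propto l^4$ gives
$$\int l^6\Big/\int l^4\ >\ \int l^4\Big/\int l^2$$
whenever $l$ is bounded away from zero and $|l|$ is not constant. The Cauchy–Schwarz bound in their proof contains $\int f^2$, which varies with $f$. Equality in that bound therefore does not identify a maximizer. □

Put $\lambda_n=\sqrt n\,\mathrm{dist}(m,\mathcal M)/\sigma$.

**Theorem 1.** *Suppose the errors are $\mathcal N(0,\sigma^2)$ with $\sigma$ known.*

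*(i) Under any sequential design, a test of level $\alpha$ at $g$ has power at most $\Phi(\sqrt n\|m-g\|_\infty/\sigma-z_\alpha)$ at $m$. Hence $\Phi(\lambda_n-z_\alpha)$ is a power envelope for an arbitrary null class $\mathcal M$.*

*(ii) If $\mathcal M$ is a linear space of dimension $k<n-1$ and $m\notin\mathcal M$ is continuous, a fixed design and a level-$\alpha$ test depending on $m$ have power at least $\Phi\big(\{1-(k+1)/n\}^{1/2}\lambda_n-z_\alpha\big)$.*

Under (1.1) the envelope tends to one at each fixed level. Good procedures differ at levels with $z_\alpha=\lambda_n+O(1)$, as in the intermediate comparison of tests (Kallenberg, 1983). We measure the area between the envelope and the power curve at these levels:
$$\mathcal S_{n,M}(l)=\int_{-M}^{M}\big\{\Phi(-x)-\Pr\nolimits_{g_0+\delta l}(Z\ge\lambda_n+x)\big\}\,\mathrm dx .\tag{2.3}$$
A procedure with the oracle's power has $\mathcal S_{n,M}\to0$. If $Z-\lambda_n$ has an integrable limit law, then $\lim_M\lim_n\mathcal S_{n,M}$ is minus its mean.

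Call a coordinate of a point $x_i\in\mathcal X$ *free* if it lies in $(0,1)$. Let $d_i$ be the number of free coordinates, and let $\nabla_i$ denote the gradient in those coordinates.

**Assumption 3.** *(Regular departure) $\mathcal M$ has a basis $\phi=(\phi_1,\dots,\phi_k)^\top$, and $\phi$ and $l$ belong to $C^{p+3}(\mathcal X)$. For some $v\in\mathcal M$, the residual $r=l-v$ attains $D=\|r\|_\infty>0$ in absolute value exactly at $x_1,\dots,x_q$, with signs $s_1,\dots,s_q$. Moreover:*

*(a) $H_i=-s_i\nabla_i^2r(x_i)$ is positive definite, and $s_ir$ has a strictly negative inward derivative at $x_i$ in each coordinate that is not free;*

*(b) the vectors $(1,s_i\phi(x_i))$ are linearly independent, and $\sum_i\pi_is_i\phi(x_i)=0$ for some positive weights $\pi_i$ that sum to one;*

*(c) zero is the only $v\in\mathcal M$ with $v(x_i)=0$ and $\nabla_iv(x_i)=0$ for all $i$.*

We call any $C^3$ function with such a residual *regular*.

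**Remark 2.** These are the usual nondegeneracy conditions of semi-infinite programming (Hettich and Kortanek, 1993). They persist under small perturbations, by Lemma A.2. By (b), $\sum_i\pi_is_i(r+v)(x_i)=D$ for every $v\in\mathcal M$. Hence $D=\mathrm{dist}(l,\mathcal M)$, and any other best residual $r+v$ is extremal at every $x_i$ with the same sign. Condition (c) then gives $v=0$. So all the quantities above are determined by $l$. □

Let $d=\sum_id_i$, and split $\mathbb R^d$ into blocks of sizes $d_i$. Let $P$ be the orthogonal projection onto the orthogonal complement of
$$\mathcal E=\Big\{\big(\sqrt{\pi_i}\,s_iH_i^{-1/2}\nabla_iv(x_i)\big)_{i\le q}:\ v\in\mathcal M,\ v(x_1)=\dots=v(x_q)=0\Big\}.$$
Let $P_{ii}$ be its $i$th diagonal block. Let $B_i$ be $\sqrt{\pi_i}$ times its $i$th block of columns, so that $B_i^\top B_i=\pi_iP_{ii}$. Define
$$\Sigma=\sum_{i=1}^q(B_iB_i^\top)^{1/2},\qquad 
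\kappa=\mathrm{tr}\,\Sigma=\sum_{i=1}^q\sqrt{\pi_i}\ \mathrm{tr}\big(P_{ii}^{1/2}\big).\tag{2.4}$$
The range of $P$ consists of the rescaled displacements of the support points that, to first order, still allow (2.1) to hold. Its dimension is $d-(k+1-q)$. Thus $\kappa=0$ exactly when $d+q=k+1$.

### 2.3 Estimation of the optimal design

To first order, one pilot suffices. Take the finest dyadic product grid with $K\le\nu$ points, and collect $n_0=\lfloor n\nu^{-3/2}\rfloor$ responses at each point, with weight zero. Choose $\widehat u$ to maximize $\sum_xu_x\bar Y(x)$ subject to
$$\sum_x|u_x|=1,\qquad \sum_xu_xv(x)=0\quad\text{for all }v\in\mathcal M.$$
In the second stage, give the point $x$ the weight $w_x=\{n-K(n_0+1)\}\widehat u_x$ and $\lceil|w_x|\rceil$ new responses.

**Theorem 2.** *Suppose Assumptions 1–2 hold. Let $\mathcal M$ be a finite-dimensional linear model, or an additive, partially linear or varying coefficient model whose component functions range over $C^j$ for some $j\ge0$. For every continuous $l$ with $\mathrm{dist}(l,\mathcal M)>0$, this procedure satisfies $Z/\lambda_n\to1$ in probability under (1.1).*

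In particular, its power tends to one at every fixed level. First-order optimality does not give the oracle's power curve, however.

Call a procedure a *uniform-pilot procedure* if it first draws a nonrandom number of independent uniform covariates, and then selects all remaining covariates before seeing any further response. The algorithm of HMRW has this form.

**Theorem 3.** *Suppose Assumptions 2–3 hold and the errors are $\mathcal N(0,\sigma^2)$. Consider any valid sequence of procedures, which may even depend on $l$, $g_0$ and $\sigma$.*

*(i) For every $\eta>0$, there are $M<\infty$ and $l_n\to l$ in $C^{p+3}$ such that*
$$\liminf_{n\to\infty}\mathcal S_{n,M}(l_n)\ge\kappa-\eta .$$

*(ii) Suppose $\kappa>0$ and the procedures are uniform-pilot procedures. For every $M$ and $\eta>0$, there are $l_n\to l$ in $C^{p+3}$ such that*
$$\limsup_{n\to\infty}\Pr\nolimits_{g_0+\delta l_n}(Z\ge\lambda_n-M)\le\eta .$$

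Here and below, $\lambda_n$ is computed for the departure $l_n$. Part (ii) says that a uniform-pilot procedure can have power near zero where the oracle's power, $\Phi(M)$, is near one.

### 2.4 The three-stage testing procedure

For a function $f$ and a vector $c\in\mathbb R^k$, consider the equations
$$s_i(f-v)(x_i)=D,\quad \nabla_i(f-v)(x_i)=0\quad(i\le q),\qquad \sum_i\pi_is_i\phi(x_i)=-c,\quad\sum_i\pi_i=1.\tag{2.5}$$
The unknowns are $v\in\mathcal M$, $D$, the $\pi_i$ and the free coordinates of the $x_i$. For $c=0$, these equations describe the optimal design for $f$.

We also need a smoother $\mathcal I$ on a regular grid of mesh $\tau$. Around each grid point, interpolate a block of $(p+3)^p$ neighbouring values by a polynomial of degree $p+2$ in each coordinate. Then $\mathcal I$ glues these polynomials with a smooth partition of unity at scale $\tau$.

**Algorithm 1** *Model checking via three-stage sampling*

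**Step 1 (Pilot study)** Spread $n/(\nu\log\nu)$ responses equally, rounding down, over the grid of mesh $\tau=1/\lceil\nu^{1/(3p+6)}\rceil$. Give them weight zero. Let $\tilde\sigma^2$ be their pooled within-point variance, and let $\widehat g\in\mathcal M$ minimize $\max|\bar Y-\widehat g|$ over the grid. Put $f_1=\mathcal I\{(\bar Y-\widehat g)/\delta\}$. If $f_1$ is regular, compute its quantities $\widehat x_i,s_i,\widehat\pi_i,\widehat H_i,\widehat P$.

**Step 2 (Exploration)** Put $\widehat A_i=(\widehat\pi_i\widehat P_{ii})^{1/2}+I/\log\nu$ and $n_1=\lfloor n\nu^{-3/5}\rfloor$. For each $i$, collect a group of size $n_1$ and weight $s_in_1$ at $\widehat x_i$ and at each of the points
$$\widehat x_i\pm\nu^{-1/5}\widehat H_i^{-1/2}(\tilde\sigma\widehat A_i/2)^{1/2}\mathbf e_j,\qquad j=1,\dots,d_i,$$
where $\mathbf e_j$ is a unit coordinate vector and only free coordinates move. Form the residuals $(\bar Y-\widehat g)/\delta-f_1$. Let $L_i$ be the affine function of the free coordinates that matches the residual at $\widehat x_i$ and the difference of residuals across each pair.

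**Step 3 (Sampling)** Let $n_2$ be the remaining budget minus $k+1$. Let $c=n_2^{-1}\sum_jw_j\phi(\tilde x_j)$, summed over the groups of Step 2. Solve (2.5), using $f_1+L_i$ in the equations with index $i$, and take the solution $(\check x_i,\check\pi_i)$ nearest to that of Step 1. Provided all $\check\pi_i>0$, collect at $\check x_i$ a group of size $\lceil n_2\check\pi_i\rceil$ and weight $s_in_2\check\pi_i$.

**Step 4 (Test)** Report the p-value (2.2).

The choice of $c$ makes (2.1) hold exactly.

**Theorem 4.** *Suppose Assumptions 1–3 hold. Algorithm 1 is valid. For every sequence $l_n\to l$ in $C^{p+3}$, under $m=g_0+\delta l_n$,*
$$Z-\lambda_n\xrightarrow{\ \mathcal L\ }W-\tfrac12\big(\kappa+\zeta^\top\Sigma\zeta\big),$$
*where $W\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,I_d)$ are independent. Consequently, if $\lambda_n-z_{\alpha_n}\to x$, the power at level $\alpha_n$ converges to*
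$$\mathbb E\,\Phi\big\{x-\tfrac12(\kappa+\zeta^\top\Sigma\zeta)\big\},$$
*and $\lim_{M\to\infty}\lim_{n\to\infty}\mathcal S_{n,M}(l_n)=\kappa$.*

Theorems 3 and 4 show that, under normal errors, $\kappa$ is the exact local minimax value of the loss (2.3). In particular, the oracle's power curve can be attained locally uniformly if and only if $d+q=k+1$.

## 3. Practical guidelines

### 3.1 Unknown projection direction

Neither procedure uses an index direction. For the basic problem of checking linearity, the exact constant also extends to semiparametric null models.

Write $\mathbf X=(\mathbf u,\mathbf z)$, where $\mathbf u$ may be absent. Suppose the linear space $\mathcal M$ contains the affine functions of $\mathbf z$, and each of its members is affine in $\mathbf z$ for fixed $\mathbf u$. Linear, partially linear and varying coefficient models with an intercept all qualify. Fix a value of $\mathbf u$, and run Step 1 along every main diagonal of the $\mathbf z$-cube, as a one-dimensional problem with an affine null. Continue on the diagonal where $f_1$ is farthest from the affine functions.

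**Corollary 1.** *Suppose Assumptions 1–2 hold. Let $l(\mathbf X)=\psi(\boldsymbol\theta^\top\mathbf z)$ with $\boldsymbol\theta\ne0$ unknown, $\psi\in C^4$, and $\psi''$ nowhere zero on the range of the index. The procedure above is valid, and for all links $\psi_n\to\psi$ in $C^4$,*
$$Z-\lambda_n\xrightarrow{\ \mathcal L\ }W-\frac{1+\chi_1^2}{2\sqrt2},$$
*with $W$ and $\chi^2_1$ independent. Under normal errors, Theorem 3(i) holds along such links with $\kappa=1/\sqrt2$, even for procedures that know $\boldsymbol\theta$.*

### 3.2 Tuning and sample sizes

The only tuning input is $\nu=h^{-1/4}$, which plays the role of the bandwidth in HMRW. Steps 1 and 2 use vanishing fractions of the budget.

If the regression functions have bounded Lipschitz constants, replicates may be replaced by distinct pool units within distance $n^{-3/4}$ of the requested point. The guarantees use the responses only through Lemma A.1, which allows a bias of that order.

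## 4. Examples

*Polynomial null.* Let $p=1$, let $\mathcal M$ be the polynomials of degree less than $k$, and let $l(x)=x^k$. The residual is a Chebyshev polynomial with $q=k+1$ extremal points, so $P=I$. Each of the $k-1$ interior points has weight $1/k$. Hence $\kappa=(k-1)/\sqrt k$.

*Coupled support points.* Let $p=1$, and let $|l|$ be maximal only at $1/4$ and $3/4$, with opposite signs and curvatures $H_1,H_2>0$. If $\mathcal M$ consists of the constants, then $P=I$ and $\kappa=\sqrt2$.

Now add $(x-1/2)^2$ to the null model. The optimal design and the envelope do not change. However, $\mathcal E$ is now spanned by $(H_1^{-1/2},H_2^{-1/2})$, so $P_{ii}=H_i/(H_1+H_2)$ and
$$\kappa=\frac{\sqrt{H_1}+\sqrt{H_2}}{\sqrt{2(H_1+H_2)}}\in\Big(\frac1{\sqrt2},\,1\Big].$$
Thus the price is not a sum of separate costs for locating each peak. It depends on the relative curvatures, and enlarging the null model can reduce it.

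## 5. Concluding remarks

Under the local alternatives of HMRW, the best z-score is of order $h^{-1/4}$, and learning the design lowers it by $\kappa$ on average.

The results have the following limits. The envelope holds for every null class, but attainment is proved only for null classes that are linear spaces. This excludes single-index and multi-index null models. For infinite-dimensional nulls, the exact constant is proved only in the setting of Corollary 1. The lower bounds concern normal errors, and Theorem 3(i) concerns the area (2.3) rather than one prescribed level. Pools too sparse to supply near-replicates are not covered.

## A. Appendix: Proofs

The letter $C$ denotes constants that may change from line to line. Let $\Pi$ be the block-diagonal matrix with blocks $\pi_iI_{d_i}$. We begin with two lemmas.

**Lemma A.1.** *Suppose Assumption 1 holds, $\|m\|_\infty\le B$ and $n$ is large. A clipped response at $x$ equals $m(x)+O(n^{-3/4})+\xi$, where, given the past and $x$,*
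$$\mathbb E\xi=0,\qquad \sigma^2-Cn^{-1/2}\le\mathbb E\xi^2\le\sigma^2,\qquad\mathbb E\xi^4\le C,$$
$$\mathbb Ee^{t\xi}\le\exp\{(1+Cn^{-1/4})\sigma^2t^2/2\}\quad\text{for }|t|\le n^{-1/4}/\sigma.\tag{A.1}$$

**Proof.** Clipping moves $Y$ towards $m(x)$, and it acts only if $|\varepsilon|>n^{1/4}/2$. By the fourth-moment bound, it changes the first two moments of $Y-m(x)$ by $O(n^{-3/4})$ and $O(n^{-1/2})$. Being 1-Lipschitz, it does not increase the variance. Finally, $|t\xi|\le2/\sigma$, so $e^{t\xi}\le1+t\xi+t^2\xi^2/2+C|t\xi|^3$. Taking expectations gives (A.1). □

**Lemma A.2.** *Let $l$ be regular. There is a $C^3$-neighbourhood $\mathcal U$ of $l$ with the following properties.*

*(i) For $f\in\mathcal U$ and small $c$, (2.5) has a unique solution in a fixed neighbourhood of the solution for $(l,0)$. If $c=0$, then $f$ is regular and this solution gives its residual, extremal points and weights.*

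*(ii) Let $f$ and $f+e$ lie in $\mathcal U$. Let unprimed quantities refer to $(f,0)$ and primed ones to $(f+e,c)$. Put*
$$b_i=s_iH_i^{-1/2}\nabla_ie(x_i),\quad y_i=H_i^{1/2}(x_i'-x_i),\quad\Delta_0=\max_i|e(x_i)|+|c|,\quad\Delta=\Delta_0+|b|.$$
*The two solutions differ by at most $C\Delta$, and*
$$|\Pi^{1/2}y-P\,\Pi^{1/2}b|\le C\{\Delta_0+\Delta(\Delta+\|e\|_{C^2})\}.\tag{A.2}$$
*If $c=0$, then also $\|H_i'-H_i\|+\|P'-P\|\le C\|e\|_{C^2}$.*

*Adding an element of $\mathcal M$ to $f$ only shifts $v$.*

**Proof.** Linearize (2.5) at a regular $f$, and suppose first that $\Delta_0=0$. The increments $(\dot v,\dot D,\dot\pi,y)$ satisfy
$$s_i\dot v(x_i)+\dot D=0,\qquad y_i+s_iH_i^{-1/2}\nabla_i\dot v(x_i)=b_i,\qquad\sum_i\dot\pi_i=0,$$
$$\sum_i\dot\pi_is_iv(x_i)+\sum_i\pi_is_i\nabla_iv(x_i)^\top H_i^{-1/2}y_i=0\quad\text{for all }v\in\mathcal M.$$
Averaging the first equations with weights $\pi_i$ gives $\dot D=0$, and hence $\dot v(x_i)=0$. The second equations then give $\Pi^{1/2}(b-y)\in\mathcal E$. The last equation gives $\Pi^{1/2}y\perp\mathcal E$. Therefore $\Pi^{1/2}y=P\Pi^{1/2}b$.

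If also $b=0$, then $y=0$, then $\dot v=0$ by (c), and then $\dot\pi=0$ by (b). So the Jacobian of the square system (2.5) is invertible. The implicit function theorem gives local existence and uniqueness, and the inverse Jacobians are bounded on a small neighbourhood.

Take small disjoint boxes around the extremal points of $l$. For $f$ near $l$ and $c=0$, the function $s_i(f-v)$ is positive on the $i$th box. It is strictly concave there in the free coordinates and strictly decreasing inward in the others. Its stationary point on the face is therefore its only maximizer in the box. Outside the boxes, $|f-v|<D$. The remaining requirements in (a)–(c) are open conditions. This proves (i).

At the unprimed solution, the equations for $(f+e,c)$ are violated by $O(\Delta)$. Since the Jacobian is uniformly close to a fixed invertible matrix, the two solutions differ by $O(\Delta)$. By Taylor's formula, their difference solves the linearized system up to an error $O(\Delta^2+\Delta\|e\|_{C^2})$. The terms $e(x_i)$ and $c$ contribute $O(\Delta_0)$. This proves (A.2).

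Finally, let $c=0$. By (b), the vectors $\phi(x_i)$ have constant rank $q-1$. By (c), the map that defines $\mathcal E$ is injective. So $P$ is a locally Lipschitz function of $(x_i,\pi_i,H_i)_i$, and each of these changes by $O(\|e\|_{C^2})$. □

**Proof of Proposition 1.** Assumption 2 gives
$$\epsilon_nn^{1/4}\to\infty,\qquad \epsilon_n\nu\to0,\qquad n\epsilon_n^2/\sqrt n\to\infty.$$
Under $\mathbb H_0$, if the procedure is completed, (2.1) and Lemma A.1 give $\sum_jw_j\bar Y_j=\sum_{t\le n}a_t\xi_t+O(n^{1/4})$, with predictable coefficients $|a_t|\le1$. By (A.1) and Markov's inequality,
$$\Pr\Big(\sum_ta_t\xi_t\ge\sigma\sqrt n\,u\Big)\le\exp\{-(1-Cn^{-1/4})u^2/2\},\qquad0\le u\le n^{1/4}.$$

Given the earlier stages, $\widehat\sigma^2$ is an average of independent nonnegative variables with means $\sigma^2+O(n^{-1/2})$ and bounded second moments. Hence $\widehat\sigma=\sigma+O_p(n^{-1/2})$, under the null and under the alternatives. Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, also gives
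$$\Pr\{\widehat\sigma^2<(1-\epsilon_n/2)\sigma^2\}\le e^{-n\epsilon_n^2/C}\le e^{-\sqrt n}.$$

Define $u>1$ by $(1-\epsilon_n)u^2=2\log(2/\alpha)$. If $u>n^{1/4}$, the event $\{\widehat\alpha\le\alpha\}$ is empty. Otherwise it equals $\{T\ge u\}$, whose probability is at most
$$e^{-\sqrt n}+\exp\big[-\tfrac12(1-Cn^{-1/4})\{u(1-\epsilon_n/2)^{1/2}-Cn^{-1/4}\}^2\big].$$
For large $n$, each term is at most $e^{-(1-\epsilon_n)u^2/2}=\alpha/2$, uniformly in $u\in(1,n^{1/4}]$. This proves validity.

For the second claim, Mills' ratio gives $Z^2=-2\log\widehat\alpha+O_p(\log\nu)=(1-\epsilon_n)T^2+O_p(\log\nu)$. Hence $Z-T=O_p(\epsilon_n\nu+\nu^{-1}\log\nu)=o_p(1)$. □

**Proof of Theorem 1.** (i) Let $\Delta=\|m-g\|_\infty>0$. Let $W_1,\dots,W_n$ be independent $\mathcal N(\mu,1)$ variables, and let the $W_t'$ be independent standard normal variables. Run the procedure on
$$Y_t=g(\mathbf X_t)+\sigma\{a_tW_t+(1-a_t^2)^{1/2}W_t'\},\qquad a_t=(m-g)(\mathbf X_t)/\Delta .$$
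This reproduces the experiment under $g$ when $\mu=0$, and under $m$ when $\mu=\Delta/\sigma$. The Neyman–Pearson lemma for these two values of $\mu$ gives the bound.

(ii) Let $r$ be the residual of a best uniform approximation to $m$ from $\mathcal M$, and let $\phi$ be a basis. The characterization theorem (Cheney, 1966, Chapter 3) states that zero lies in the convex hull of $\{r(x)\phi(x):|r(x)|=\|r\|_\infty\}$. By Carathéodory's theorem, $\sum_i\pi_is_i\phi(x_i)=0$ for at most $k+1$ extremal points, with signs $s_i$ and probability weights $\pi_i$.

Take $\lceil(n-k-1)\pi_i\rceil$ unclipped responses at $x_i$. Then $\sum_i\pi_is_i\bar Y_i$ is normal, with variance at most $\sigma^2/(n-k-1)$. Its mean is zero under $\mathbb H_0$ and $\mathrm{dist}(m,\mathcal M)$ under $m$. □

**Proof of Theorem 2.** Let $D=\mathrm{dist}(l,\mathcal M)$, and let $D_K\le D$ be the same distance computed on the grid. We first show that $D_K\to D$.

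If $\mathcal M$ is finite-dimensional, the best approximants on the grids are eventually bounded, hence equicontinuous, and the claim follows. In the other cases, let $J$ denote multilinear interpolation on the grid. It has norm one and maps $\mathcal M$ into its uniform closure. Hence $D\le D_K+\|l-Jl\|_\infty=D_K+o(1)$.

By finite-dimensional duality, $D_K$ is the maximum of $\sum_xu_xl(x)$ over the feasible vectors $u$. By Lemma A.1 and a union bound, the pilot satisfies
$$\max_x|\bar Y(x)-m(x)|=O_p\big(\delta\nu^{-1/4}\sqrt{\log\nu}\big)=o_p(\delta).$$
Thus $\sum_x\widehat u_xl(x)=D+o_p(1)$. Since $K(n_0+1)=o(n)$, we obtain $T=\nu\{D+o_p(1)\}/\sigma+O_p(1)$. Proposition 1 completes the proof. □

**Proof of Theorem 3.** Rescaling the responses does not change $\kappa$, so let $\sigma=1$. By adding ignored observations, assume that exactly $n$ responses are taken. Fix $\eta\in(0,1/2)$.

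*Step 1: a prior.* Let $y_i(x)=H_i^{1/2}(x-x_i)$, computed in the free coordinates of $x_i$. Take small disjoint boxes $\mathcal B_i$ around the $x_i$. Let $\chi_i$ be smooth functions with values in $[0,1]$, supported in $\mathcal B_i$ and equal to one near $x_i$. Put
$$l'=l+\sum_is_i\chi_i\,\{\nu^{-3/4}a_i+\nu^{-1/2}b_i^\top y_i\}.$$
Here $a_i\sim\mathcal N(0,1)$ and $b_i\sim\mathcal N(0,\rho^2I_{d_i})$ are independent, and $\rho$ is fixed with $d\rho^{-2}\le2\eta$. From now on, probabilities refer to the joint law of the prior and the data.

The event $\{|(a,b)|\le\log\nu\}$ has probability tending to one, and on it $l'\to l$ uniformly in $C^{p+3}$. On this event let $r'$, $D'$ and $x_i'$ belong to $l'$, and let $y_i^*=y_i(x_i')$. Lemma A.2 gives $r'\to r$ in $C^2$ and
$$\nu^{1/2}\Pi^{1/2}y^*=P\Pi^{1/2}b+o_p(1).\tag{A.3}$$
If the boxes are small enough, condition (a) gives, for large $n$,
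$$\frac{D'^2-r'(x)^2}{2D'}\ge\frac{1-\eta}2\,|y_i(x)-y_i^*|^2,\qquad x\in\mathcal B_i.\tag{A.4}$$
To see this, first move $x$ to the face containing $x_i$, which increases $s_ir'$. Then apply Taylor's formula at $x_i'$.

*Step 2: change of measure.* Let $m=g_0+\delta l'$, $\lambda=\nu D'$ and $U=\lambda-Z$. For $v$ in a bounded subset of $\mathcal M$, put $f=r'-v$. Then $g=m-\delta f$ belongs to $\mathcal M$ and is uniformly bounded. The log-likelihood ratio of $m$ against $g$ is
$$\Lambda=\tfrac12\delta^2\sum_tf(\mathbf X_t)^2+\delta\sum_tf(\mathbf X_t)\varepsilon_t .$$
Under $g$, validity makes $Z$ stochastically no larger than a standard normal variable. Hence $\mathbb E_m\exp(\lambda Z-\lambda^2/2-\Lambda)\le1$. By Markov's inequality, $\lambda Z-\lambda^2/2\le\Lambda+\sqrt\nu$ with probability at least $1-e^{-\sqrt\nu}$. It follows that
$$U\ge\frac{\nu}{2nD'}\sum_t\{D'^2-f(\mathbf X_t)^2\}-\frac{\sum_tf(\mathbf X_t)\varepsilon_t}{D'\sqrt n}-o_p(1).\tag{A.5}$$
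For $v=0$, write this as $U\ge R-G-o_p(1)$. Here $R$ is a sum of nonnegative terms. Set $G=0$ off the prior event of Step 1. Then $\mathbb EG=0$ and $\mathbb EG^2\le1$.

*Step 3: the allocation.* Put $\chi_{it}=\chi_i(\mathbf X_t)$, $y_{it}=y_i(\mathbf X_t)$ and
$$\mu_i=\frac1n\sum_t\chi_{it}^2,\qquad\bar y_i=\frac{\sum_t\chi_{it}^2y_{it}}{n\mu_i},\qquad S_i=\frac\nu n\sum_t\chi_{it}^2(y_{it}-\bar y_i)(y_{it}-\bar y_i)^\top,$$
with $\bar y_i=0$ if $\mu_i=0$. In this step all statements are made on the event $\{U\le M\}$.

By (A.5), $R=O_p(1)$. So all but a fraction $o_p(1)$ of the covariates lie in any fixed neighbourhood of $\{x_1,\dots,x_q\}$. Applying (A.5) with $v=\pm\nu^{-1/2}\phi_j$ for each $j$ gives $n^{-1}\sum_tr'(\mathbf X_t)\phi(\mathbf X_t)=O_p(\nu^{-1/2})$. Hence
$$\sum_i\mu_i=1+o_p(1),\qquad\sum_i\mu_is_i\phi(x_i)=o_p(1).$$
Condition (b) now gives $\mu_i=\pi_i+o_p(1)$. By (A.4) and the decomposition of a sum of squares,
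$$R\ge\frac{1-\eta}{2}\sum_i\big\{\mathrm{tr}\,S_i+\mu_i\nu|\bar y_i-y_i^*|^2\big\}.\tag{A.6}$$
In particular, $\bar y_i=O_p(\nu^{-1/2})$.

*Step 4: the posterior.* The model is linear in $(a,b)$, and the sampling rule does not depend on these parameters. The posterior is therefore exactly normal, with independent blocks $(a_i,b_i)$. The marginal posterior precision $J_i$ of $b_i$ satisfies
$$\beta^\top J_i\beta=\min_{u\in\mathbb R}\Big\{u^2+\rho^{-2}|\beta|^2+\delta^2\sum_t\chi_{it}^2(\nu^{-3/4}u+\nu^{-1/2}\beta^\top y_{it})^2\Big\}.\tag{A.7}$$
Taking $u=-\nu^{1/4}\beta^\top\bar y_i$ shows that $J_i\preceq\rho^{-2}I+\nu^{1/2}\bar y_i\bar y_i^\top+S_i$. Define
$$R^*=\tfrac12\Big\{\sum_i\mathrm{tr}\,J_i+\big|P\Pi^{1/2}b-\nu^{1/2}\Pi^{1/2}\bar y\big|^2\Big\}.$$
By (A.3) and (A.6),
$$R\ge(1-\eta)R^*-\eta-o_p(1)\quad\text{on }\{U\le M\}.\tag{A.8}$$

Given the data, $P\Pi^{1/2}b$ is normal with covariance $\Gamma=\sum_iB_iJ_i^{-1}B_i^\top$. Shifting a centred normal vector cannot increase the probability of a centred ball (Anderson, 1955). So $R^*$ is conditionally stochastically at least
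$$R^\circ=\tfrac12\Big(\sum_i\mathrm{tr}\,J_i+\zeta^\top\Gamma\zeta\Big),\qquad\zeta\sim\mathcal N(0,I_d).$$
Expanding $\|J_i^{1/2}-(\pi_iP_{ii})^{1/2}J_i^{-1/2}\|_F^2\ge0$ gives
$$\mathrm{tr}\,J_i+\mathrm{tr}(\pi_iP_{ii}J_i^{-1})\ge2\sqrt{\pi_i}\,\mathrm{tr}(P_{ii}^{1/2}).$$
Thus the conditional mean of $R^\circ$ is at least $\kappa$. Its conditional second moment is at most three times its squared conditional mean. Scale $R^\circ$ down to have conditional mean $\kappa$, and use $(x-L)_+\le x^2/(4L)$. This gives
$$\mathbb E\min(R^*,L)\ge\kappa-\kappa^2/L\qquad\text{for every }L>0.$$

*Step 5: part (i).* Let $[x]_M=\max\{-M,\min(x,M)\}$. The prior average of $\mathcal S_{n,M}(l')$ equals $\mathbb E[U]_M$. Put $V=(1-\eta)\min(R^*,L)-\eta-G$. By (A.5) and (A.8), $[U]_M\ge[V]_M-o_p(1)$; this is trivial when $U>M$. Also $[V]_M\ge V-(|G|+L-M)_+$. For $M>L$, bounded convergence gives
$$\liminf_n\mathbb E[U]_M\ge(1-\eta)(\kappa-\kappa^2/L)-\eta-\frac1{M-L}.$$
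The right side is arbitrarily close to $\kappa$ when $\eta$ is small and $L$ and $M-L$ are large. Since $|\mathcal S_{n,M}|\le M$, some $l_n$ with $|(a,b)|\le\log\nu$ reaches the prior average up to $o(1)$. This proves (i).

*Step 6: part (ii).* Let $L=M+\eta^{-1/2}+1$, taking $M>0$ without loss of generality. By (A.5) and Chebyshev's inequality,
$$\Pr(U\le M)\le\Pr(U\le M,\ R\le L)+\eta+o(1).$$
Let $n_0$ be the pilot size and $c_0=\int_{\mathcal X}(D^2-r^2)/(4D)>0$. Along the values of $n$ with $\nu n_0/n>L/c_0$, the law of large numbers shows that the pilot alone makes $R>L$ with probability tending to one.

For the other values of $n$, apply (A.7) to the pilot data with $u=0$. The posterior precision of $b_i$ given the pilot is at most
$$\Big\{\rho^{-2}+(L/c_0)\sup_{\mathcal B_i}|y_i|^2\Big\}I.$$
Neither $L$ nor $c_0$ depends on $\rho$ or on the boxes, so this bound can be made arbitrarily small. The vector $\bar y$ is a function of the pilot and of independent randomization, and $P\ne0$. We may therefore choose $\rho$ and the boxes so that
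$$\Pr\big(|P\Pi^{1/2}b-\nu^{1/2}\Pi^{1/2}\bar y|^2\le4L+3\big)\le\eta .$$
By (A.8), $\Pr(U\le M,R\le L)\le\eta+o(1)$. Hence $\limsup_n\Pr(U\le M)\le2\eta$. Selecting $l_n$ as in Step 5 proves (ii), since $\eta$ is arbitrary. □

**Proof of Theorem 4.** Validity follows from Proposition 1. Let $r,D,x_i,\pi_i,H_i,P,B_i$ now refer to $l_n$. By Lemma A.2, they converge to the corresponding quantities for $l$. Call a term *polynomially small* if it is $O_p(\nu^{-a})$ for some $a>0$. The estimates below also show that the algorithm is completed with probability tending to one.

*Step 1: the pilot.* Each grid point receives a number of responses of order $n\tau^p/(\nu\log\nu)$, and $\nu\tau^p\asymp\tau^{-2(p+3)}$. The clipping bias is $O(n^{-3/4})=o(\delta\nu^{-2})$. By (A.1) and a union bound,
$$\max|\bar Y-m|=O_p(\delta\tau^{p+3}\log\nu).$$
Also $\tilde\sigma\to\sigma$ in probability. On the grid, $\max|\widehat g-g_0|\le2\max|\bar Y-g_0|=O_p(\delta)$. Since $\mathcal M$ is finite-dimensional, the function $f^*=(m-\widehat g)/\delta\in l_n+\mathcal M$ is bounded in probability in $C^{p+3}$.

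The smoother $\mathcal I$ is local and reproduces polynomials of total degree $p+2$. Taylor's formula therefore gives, for grid errors $z$ and $j\le3$,
$$\|\mathcal I(f+z)-f\|_{C^j}\le C\tau^{-j}\big(\tau^{p+3}\|f\|_{C^{p+3}}+\max|z|\big).$$
So $e=f_1-f^*$ satisfies
$$\|e\|_{C^1}=O_p(\nu^{-1/3}\log\nu),\quad\|e\|_{C^2}=O_p(\nu^{-2/9}\log\nu),\quad\|e\|_{C^3}=O_p(\nu^{-1/9}\log\nu).$$
By Lemma A.2, $\widehat x_i-x_i=O_p(\nu^{-1/3}\log\nu)$, and the errors of $\widehat\pi_i$, $\widehat H_i$ and $\widehat P$ are polynomially small.

Put $A_i=(\pi_iP_{ii})^{1/2}+I/\log\nu$. The matrix square root is Hölder continuous, and $A_i,\widehat A_i\succeq I/\log\nu$. Hence $\widehat A_i-A_i$ and $\widehat A_i^{-1/2}-A_i^{-1/2}$ are polynomially small too.

*Step 2: the exploration.* Let $\bar\xi_i^+,\bar\xi_i^-\in\mathbb R^{d_i}$ collect the group means of $\xi$ at the two ends of the pairs around $\widehat x_i$. Put
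$$\zeta_i=s_i\Big(\frac{n_1}{2\sigma\tilde\sigma}\Big)^{1/2}(\bar\xi_i^+-\bar\xi_i^-).$$
By Lyapunov's theorem, applied conditionally on the pilot, $(\zeta_i)_i$ converges in law to $\mathcal N(0,I_d)$.

Consider the updated error $e_i=e+L_i$. The central differences recover $\nabla_ie(\widehat x_i)$ with bias
$$O_p\big(\nu^{-2/5}\|e\|_{C^3}\sqrt{\log\nu}\big)+o_p(\nu^{-1})=o_p(\nu^{-1/2}),$$
because $2/5+1/9>1/2$. Moving from $\widehat x_i$ to $x_i$ changes the gradient by at most $C\|e\|_{C^2}|\widehat x_i-x_i|=O_p(\nu^{-5/9}\log^2\nu)$. Since $\nu^{-2/5}\delta^2n_1=\nu\{1+O(1/n_1)\}$, solving for the slope of $L_i$ gives
$$s_iH_i^{-1/2}\nabla_ie_i(x_i)=(\sigma/\nu)^{1/2}A_i^{-1/2}\zeta_i+o_p(\nu^{-1/2}).$$
The centre group gives $e_i(\widehat x_i)=O_p\{(\delta^2n_1)^{-1/2}\}=O_p(\nu^{-7/10})$. By the gradient bounds just obtained, $e_i(x_i)$ has the same order. Finally, $|c|=O(\nu^{-3/5})$.

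*Step 3: the final support points.* Apply Lemma A.2 to $f^*$ and the perturbation $e+\sum_i\chi_iL_i$. Here the $\chi_i$ are fixed smooth cutoffs with disjoint supports, equal to one near the $x_i$. This perturbation is polynomially small in $C^3$, and $\Delta_0=o_p(\nu^{-1/2})$. So $\check\pi_i=\pi_i+o_p(1)$. By (A.2), the vectors $\check y_i=H_i^{1/2}(\check x_i-x_i)$ satisfy
$$\Pi^{1/2}\check y=(\sigma/\nu)^{1/2}\{\Xi_n+o_p(1)\},\qquad\Xi_n=\sum_iB_iA_i^{-1/2}\zeta_i.\tag{A.9}$$
Note that $A_i=(B_i^\top B_i)^{1/2}+I/\log\nu$. A singular value decomposition of $B_i$ then gives
$$\|B_iA_i^{-1}B_i^\top-(B_iB_i^\top)^{1/2}\|\le1/\log\nu.$$
Hence $\Xi_n$ converges in law to $\mathcal N(0,\Sigma)$.

*Step 4: the statistic.* For each group of Steps 2 and 3 of the algorithm, let $\gamma_j=D-\mathrm{sign}(w_j)\,r(\tilde x_j)$. We have $m-\delta r\in\mathcal M$ and $\sum_j|w_j|=n-o(n/\nu)$. By (2.1) and Lemma A.1,
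$$\frac{\widehat\sigma}{\sigma}\,T=\lambda_n-\frac{\nu}{\sigma n}\sum_j|w_j|\gamma_j+\frac{\sum_jw_j\bar\xi_j}{\sigma\sqrt n}+o(1).\tag{A.10}$$
For a group near $x_i$, Taylor's formula gives $\gamma_j=\tfrac12|H_i^{1/2}(\tilde x_j-x_i)|^2+O(|\tilde x_j-x_i|^3)$.

Since $\widehat x_i-x_i=o_p(\nu^{-1/5})$, the values $\gamma_j$ of the exploration groups near $x_i$ sum to $\tfrac12\nu^{-2/5}\{\sigma\,\mathrm{tr}A_i+o_p(1)\}$. The exploration groups therefore contribute $\tfrac12\sum_i\mathrm{tr}A_i+o_p(1)=\kappa/2+o_p(1)$ to the subtracted term in (A.10). By (A.9), the final groups contribute
$$\frac{\nu}{2\sigma}|\Pi^{1/2}\check y|^2+o_p(1)=\tfrac12|\Xi_n|^2+o_p(1).$$

In the noise term of (A.10), the exploration groups contribute variance $O(\nu^{-3/5})$. Given the first two stages, the contribution of the final groups converges to $\mathcal N(0,1)$ by Lyapunov's theorem. It is therefore asymptotically independent of $\Xi_n$. Replacing $\widehat\sigma$ by $\sigma$ changes $T$ by $O_p(\nu n^{-1/2})$.

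This proves the limit law for $T-\lambda_n$, and Proposition 1 transfers it to $Z-\lambda_n$. The limit law is continuous and has mean $-\kappa$, which gives the remaining assertions. □

**Proof of Corollary 1.** Let $\Omega$ be the range of the index, and let $D$ be the uniform distance on $\Omega$ from $\psi$ to the affine functions. At least one main diagonal is mapped by the index onto $\Omega$. Restricting to it gives $\mathrm{dist}(l,\mathcal M)\ge D$. Approximating by affine functions of the index gives the reverse inequality. The same argument applies to $\psi_n$.

Since $\psi''$ does not vanish, the best affine residual is extremal exactly at the two endpoints of $\Omega$ and at one interior point, with alternating signs. Conditions (a)–(c) hold with $k=2$, $q=3$ and $d=1$. The equation $\sum_i\pi_is_i=0$ gives the interior point weight $1/2$. Hence $\Sigma=\kappa=1/\sqrt2$.

On a proper subinterval of $\Omega$, the distance to the affine functions is strictly smaller than $D$. So, with probability tending to one, the pilots select a diagonal that covers $\Omega$. The finitely many pilots use $o(n/\nu)$ responses, and their error bounds hold simultaneously. Every null function is affine along a diagonal, so (2.1) holds for all of $\mathcal M$. The proof of Theorem 4 now applies with $p=1$.

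For the lower bound, any valid procedure yields a valid procedure for the affine null on $\Omega$. To answer a query at $(\mathbf u,\mathbf z)$, observe a response at $\boldsymbol\theta^\top\mathbf z$ and add $g_0(\mathbf u,\mathbf z)$. Theorem 3(i) with $p=1$ gives the claim. □

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, **6**:170–176.

arXiv:2612.11287 (2026). Information-exploration trade-off under identification: sharp regret constants and probe-variance caps. Preprint.

arXiv:2612.47396. The price of learning how to measure in sequential quantum tests. Preprint.

Atkinson, A. C. and Fedorov, V. V. (1975). The design of experiments for discriminating between two rival models. *Biometrika*, **62**:57–70.

Cheney, E. W. (1966). *Introduction to Approximation Theory*. McGraw-Hill, New York.

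Chernoff, H. (1959). Sequential design of experiments. *The Annals of Mathematical Statistics*, **30**:755–770.

Cope, E. W. (2009). Regret and convergence bounds for a class of continuum-armed bandit problems. *IEEE Transactions on Automatic Control*, **54**:1243–1253.

Degenne, R. and Serré, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

Dette, H. and Titoff, S. (2009). Optimal discrimination designs. *The Annals of Statistics*, **37**:2056–2082.

Han, Y., Ma, P., Ren, H., and Wang, Z. Model checking in large-scale dataset via structure-adaptive-sampling. *Statistica Sinica*, preprint SS-2020-0303, doi:10.5705/ss.202020.0303.

Hettich, R. and Kortanek, K. O. (1993). Semi-infinite programming: theory, methods, and applications. *SIAM Review*, **35**:380–429.

Hu, R. and Wiens, D. P. (2017). Robust discrimination designs over Hellinger neighbourhoods. *The Annals of Statistics*, **45**:1638–1663.

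Kallenberg, W. C. M. (1983). Intermediate efficiency, theory and examples. *The Annals of Statistics*, **11**:170–182.

Keener, R. (1984). Second order efficiency in the sequential design of experiments. *The Annals of Statistics*, **12**:510–532.

Keskin, N. B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. *Operations Research*, **62**:1142–1167.

Kiefer, J. and Sacks, J. (1963). Asymptotically optimum sequential inference and design. *The Annals of Mathematical Statistics*, **34**:705–750.

Lalley, S. P. and Lorden, G. (1986). A control problem arising in the sequential design of experiments. *The Annals of Probability*, **14**:136–172.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *Journal of Econometrics*, **75**:263–289.
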